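# EXACT CONDITIONS ON THE ASYMPTOTIC CONSTANTS IN AN ITERATIVE SCHEME FOR EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Wang and Su alternates the resolvent of an equilibrium problem with a modified Mann step for an asymptotically $k$-strict pseudo-contractive mapping with sequence $\{\gamma_n\}$. Their convergence theorems assume $\sum\gamma_n<\infty$. For nonincreasing $\{\gamma_n\}$ and resolvent parameters bounded above and away from zero, we determine how far this assumption can be weakened. In infinite dimensions it cannot be weakened at all, even on a compact set and for an affine variational inequality. In every finite dimension $d\ge4$, convergence for all problems is equivalent to the strictly weaker condition $\sup_N\sum_{n=N}^{N^2}\gamma_n<\infty$. In particular, $\gamma_n=1/(n\log n)$ guarantees convergence in every Euclidean space, but does not guarantee weak convergence in $\ell^2$.

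*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Equilibrium problem, asymptotically $k$-strict pseudo-contractive mapping, modified Mann iteration, counterexample.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$EP(F)=\{x\in C: F(x,y)\ge0\text{ for all }y\in C\};$$
see [1, 4]. Let $0\le k<1$, and let $\gamma_n\ge0$ tend to zero. A mapping $S:C\to C$ is *asymptotically $k$-strict pseudo-contractive with sequence* $\{\gamma_n\}$ if
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-S^n)x-(I-S^n)y\|^2 \tag{1.1}$$
for all $x,y\in C$ and $n\ge1$. For $k=0$ these are the asymptotically nonexpansive mappings of Goebel and Kirk [8]. We write $F(S)$ for the fixed point set and put $Z=F(S)\cap EP(F)$.

Summability of $\{\gamma_n\}$ is the customary hypothesis for iterations involving $S^n$. It appears in the work of Schu [11], of Tan and Xu [14], and of Kim and Xu [9]. Following Ceng, Al-Homidan, Ansari and Yao [3], Wang and Su [15] combined such an iteration with an equilibrium step. Starting from $x_1\in H$, they define $u_n\in C$ and $x_{n+1}$ by
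$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ x_{n+1}=\alpha_nu_n+(1-\alpha_n)S^nu_n.\end{cases} \tag{1.2}$$
They assume that $F$ satisfies conditions $(A_1)$–$(A_4)$ below, that $Z\ne\emptyset$, that
$$k<\alpha\le\alpha_n\le\beta<1,\qquad \inf_n r_n>0, \tag{1.3}$$
and that $\sum(1-\alpha_n)\gamma_n<\infty$. In view of (1.3), the last assumption means
$$\sum_{n=1}^\infty\gamma_n<\infty. \tag{1.4}$$
Then $\{x_n\}$ and $\{u_n\}$ converge weakly to a point of $Z$ [15, Theorem 3.1]. The convergence is strong if $\liminf d(x_n,Z)=0$ [15, Theorem 4.1] or if $S$ is semicompact [15, Theorem 4.2].

It is natural to ask whether (1.4) is needed, especially under compactness. For schemes without an equilibrium step, Fukhar-ud-din and Takahashi [7] state convergence theorems for completely continuous mappings with no summability assumption. Moreover, the Cauchy estimate in the proof of [15, Theorem 4.1] is argued from the bound $(1-\alpha_n)\gamma_n\le1/n$, which might suggest that this bound is enough.

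In this paper we answer the question for nonincreasing $\{\gamma_n\}$ and bounded $\{r_n\}$, in all dimensions greater than three. In infinite dimensions, whenever (1.4) fails, one example violates the conclusions of all three theorems of [15]. In finite dimensions $d\ge4$, the exact condition is
$$\sup_{N\ge1}\ \sum_{n=N}^{N^2}\gamma_n<\infty. \tag{1.5}$$
The sufficiency of (1.5) holds in every finite dimension, does not need monotonicity of $\{\gamma_n\}$ or boundedness of $C$, and allows $r_n$ to grow polynomially. We know of no earlier necessity result for the constants $\gamma_n$ in (1.2), and of no earlier use of (1.5).

## 2. Preliminaries

We write $x^+=\max\{x,0\}$, and $[x]_a^b$ for the point of $[a,b]$ nearest to $x$. The standard conditions on $F$ are the following, for all $x,y,z\in C$:

$(A_1)$ $F(x,x)=0$;

$(A_2)$ $F(x,y)+F(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

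$(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1, 4]). *Assume $(A_1)$–$(A_4)$. For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ such that $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

Adding the inequalities that define $T_rx$ and $T_sx$ and using $(A_2)$ gives the familiar estimate $\|T_rx-T_sx\|\le|1-r/s|\,\|x-T_sx\|$. Hence
$$\|x-T_rx\|\le(2+r/s)\|x-T_sx\|. \tag{2.1}$$

**Lemma 2.2** ([9, 15]). *Let $S$ satisfy (1.1). Then the mappings $S^n$ have a common Lipschitz constant. If $k<\alpha_n<1$, the mapping $G_n=\alpha_nI+(1-\alpha_n)S^n$ satisfies*
$$\|G_nx-G_ny\|^2\le(1+\gamma_n)\|x-y\|^2-(\alpha_n-k)(1-\alpha_n)\|(I-S^n)x-(I-S^n)y\|^2 .$$

The next lemma is used only in Section 4. It is a relative of the length estimates for self-contracted curves [5, 6, 10, 13], and the averaging over directions in its proof comes from the mean width argument of Manselli and Pucci [10]. We prove the form we need.

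**Lemma 2.3.** *Let $\{y_i\}$ be a bounded sequence in $\mathbb R^d$, and put $\mathcal K_i=\overline{\operatorname{conv}}\{y_j:j\ge i\}$. Suppose that*
$$\|y_{i+1}-y_i\|\le M\,d(y_i,\mathcal K_{i+2})+\epsilon_i,$$
*where $M>0$, $\epsilon_i>0$ and $\sum\epsilon_i<\infty$. Then $\sum\|y_{i+1}-y_i\|<\infty$.*

*Proof.* Append the coordinate $\sum_{j\ge i}\epsilon_j$ to $y_i$. The new distance from $y_i$ to $\mathcal K_{i+2}$ is at least the old one, and at least $\epsilon_i$. Keep the notation $y_i$ for the new points of $\mathbb R^{d+1}$, and put $\ell_i=\|y_{i+1}-y_i\|$ and $c_0=1/(M+2)$. By separation, there are affine functions $\phi_i$ with unit gradients $\nu_i$ such that
$$\phi_i(y_i)\ge c_0\ell_i,\qquad \phi_i(y_j)\le0\quad(j\ge i+2). \tag{2.2}$$

For a nonempty finite interval $J$ of indices, let $|J|=\sum_{i\in J}\ell_i$. Call $J$ *$(m,\rho)$-flat* if all $\nu_i$, $i\in J$, lie within distance $\rho$ of one $m$-dimensional subspace. We prove by induction on $m\le d+1$ that there are $c_m,\rho_m>0$ such that
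$$\text{every }(m,\rho_m)\text{-flat }J\text{ contains }i,t\text{ with }\phi_i(y_t)\ge c_m|J|. \tag{2.3}$$
This suffices. Indeed, every interval is flat for $m=d+1$, while $\phi_i(y_t)\le\|y_t-y_{i+2}\|$ is bounded.

For $m=0$ and $\rho_0=1/2$ the assertion is vacuous. For $m\ge1$, put
$$\rho=\rho_{m-1},\quad a=\tfrac12\min\{c_0,c_{m-1}\},\quad \vartheta=\frac{(a\rho/4)^m}{m!\,\upsilon_m},\quad \rho_m=\min\Big\{\frac\rho2,\frac{a\vartheta}{64}\Big\},$$
where $\upsilon_m$ is the volume of the ball of radius $2$ in $\mathbb R^m$. Let $J$ be $(m,\rho_m)$-flat, with subspace $V$. From the left, cut $J$ into shortest pieces that are not $(m-1,\rho)$-flat, leaving a remainder that is empty or $(m-1,\rho)$-flat. If the remainder has length at least $|J|/2$, the induction hypothesis applies to it. Otherwise, keep either the even-numbered or the odd-numbered pieces, so that their total length is at least $|J|/4$.

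Let $P$ be a kept piece. Applying (2.2) to its last index, or the induction hypothesis to the rest of it, we find $i_P,t_P\in P$ with $\phi_{i_P}(y_{t_P})\ge a|P|$. Also $\phi_i(y_{t_P})\ge-|P|$ for all $i\in P$. Thus every function
$$\psi=\phi_{i_P}+\frac a2\sum_{i\in P}\lambda_i\phi_i,\qquad\lambda_i\ge0,\quad\sum\lambda_i\le1, \tag{2.4}$$
is at least $a|P|/2$ at $y_{t_P}$, and is nonpositive at the points of all later kept pieces.

The projections onto $V$ of the $\nu_i$, $i\in P$, do not all lie within $\rho/2$ of a proper subspace of $V$. We can therefore choose $m$ of them, each at distance more than $\rho/2$ from the span of its predecessors. It follows that the projections of the gradients of the functions (2.4) cover at least the fraction $\vartheta$ of the ball of radius $2$ in $V$.

By averaging, some point of this ball is covered by kept pieces $P_1<\dots<P_q$ of total length at least $\vartheta|J|/4$. Let $\psi_1,\dots,\psi_q$ be the corresponding functions, and let $p_s=y_{t_{P_s}}$. Their gradients differ by at most $4\rho_m$. Hence, for $s<q$,
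$$\psi_q(p_s)-\psi_q(p_{s+1})\ge\tfrac a2|P_s|-4\rho_m\|p_s-p_{s+1}\|.$$
Summing and using $\psi_q(p_q)\ge a|P_q|/2$, we get
$$\psi_q(p_1)\ge(a\vartheta/8-4\rho_m)|J|\ge a\vartheta|J|/16 .$$
The coefficients in (2.4) have sum at most $2$. So (2.3) holds with $c_m=\min\{c_{m-1}/2,\,a\vartheta/32\}$. □

## 3. Non-convergence results

**Theorem 3.1.** *Let $\{\gamma_n\}$ be nonincreasing with limit $0$, let $0\le\alpha_n\le\beta<1$, and let $0<\inf r_n\le\sup r_n<\infty$. Assume one of the following:*

(a) *$\dim H=\infty$ and (1.4) fails;*

(b) *$\dim H\ge4$ and (1.5) fails.*

*Then there are a compact convex set $C\subset H$, a continuous bifunction $F$ satisfying $(A_1)$–$(A_4)$, a mapping $S:C\to C$ with*
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2\qquad(x,y\in C,\ n\ge1), \tag{3.1}$$
*and a point $x_1\in C$, such that $Z\neq\emptyset$ and the sequence $\{x_n\}$ generated by (1.2) satisfies $d(x_n,Z)\to0$ but does not converge weakly. In case (a), $F(x,y)=\langle Ax+b,y-x\rangle$ with $A$ bounded, skew-adjoint and of rank two.*

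The example has coordinates $(t,h,z,y)$. The resolvent raises $h$, resets $z$ to zero and uses up a little of $y$. The mapping $S$ lowers $h$ and raises $z$, and while doing so it shifts $t$ slightly. These shifts will make $t$ oscillate.

*Proof.* The scheme is unchanged if $(F,r_n)$ is replaced by $(cF,r_n/c)$. So we may assume that, for some $\kappa\ge1$,
$$1\le r_n\le\kappa,\qquad 1-\alpha_n\ge1/\kappa .$$
We may also replace $\gamma_n$ by $\min\{\gamma_n,1/n\}$. If $n\gamma_n$ is bounded, the two sequences are comparable. If it is not, take $n$ with $n\gamma_n$ large and put $N=\lceil\max\{1/\gamma_n,\sqrt n\}\rceil$. The new sequence equals $1/m$ for $N\le m\le n$, where $n\le N^2$ and $n/N$ is arbitrarily large. It therefore violates both (1.4) and (1.5).

The proof has seven steps.

**Step 1. Choice of the parameters.**

Fix an integer $Q\ge500\kappa^2$. For $l\ge1$ put $M_l=Q^l$ and $g_l=M_l\gamma_{M_l}\le1$. Then
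$$\sum_{M_l\le n<M_{l+1}}\gamma_n\le Qg_l .$$
Call $l$ *good* if $g_l\ge l^{-2}$ and $g_{l+1}\le2g_l$. Every other $l$ satisfies $g_l\le l^{-2}+g_{l+1}/2$. Hence, on every finite interval $J$ of indices,
$$\sum_{l\in J}g_l\le5+2\sum_{l\in J,\ l\text{ good}}g_l .$$

A *block* is the set of good $l$ in $[a,1.1a)$, where $a=1.1^m$ and $m\ge0$ is an integer. The *mass* of a set of indices is the sum of its $g_l$. In case (a) the blocks have infinite total mass. In case (b) their masses are unbounded, since $[l,2l+1]$ meets a bounded number of blocks. Retain only the blocks with $m$ in one residue class modulo $25$, chosen so that the relevant property persists.

Let $K_0$ be sufficiently large in terms of $\kappa$ and $Q$. We select indices in *rounds* $\nu=1,2,\dots$. In round $\nu$, put $K=16^\nu K_0$ and $\varepsilon=(-1)^\nu$. Select finitely many indices, with mass between $4\kappa K^{3/2}$ and $5\kappa K^{3/2}$, from retained blocks that have $a\ge K$ and lie beyond all blocks used earlier. In case (b), take them from a single block.

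Let $I$ be the set of all selected indices. Its nonempty intersections with blocks are called *levels*, and are denoted by $I_1<I_2<\cdots$. Level $j$ inherits $K=K_j$ and $\varepsilon$ from its round, and we assign to it $\omega=\omega_j=Q^{-3a/4}$. Since $1.1^{25}>10$, we have $\omega_{j+1}\le\omega_j^{10}$. Increasing $K_0$ makes $\omega_1$ as small as we wish. Whenever $l\in I$ is under discussion, $K,\varepsilon,\omega$ refer to its level.

For $l\in I$ define
$$N_l=\frac{M_l}K,\qquad h_l=\frac{2^{10}\gamma_{M_l}}{K\omega},\qquad \eta_l=\frac{\omega}{32N_l},\qquad \lambda_l=\frac{\eta_lh_l}8=\frac{4\gamma_{M_l}}{M_l},$$
$$s_l=\sqrt{\frac{\omega}{2h_l}},\qquad \mu_l=\frac{\eta_l}{s_l}=\frac{\sqrt{2K\gamma_{M_l}}}{M_l},\qquad b_l=\sqrt{\frac{\gamma_{M_l}}2}.$$
Put $v_l=\omega$ if $l$ is first in its level. Otherwise put $v_l=4\kappa^2\omega/(QN_{l^-})$, where $l^-$ is the predecessor of $l$ in $I$. Direct substitution gives
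$$s_lh_l=16N_l\mu_l,\qquad N_l^2b_l\mu_l=g_lK^{-3/2},\qquad \omega h_lN_l=2^{10}g_lK^{-2}. \tag{3.2}$$

We have $\omega^{-4/3}\le M_l\le\omega^{-22/15}$, while $K$ and $1/g_l$ are at most $2a^2$. For large $K_0$ it follows that
$$\omega^{-5/4}\le N_l\le\omega^{-3/2},\quad \omega^{1/2}\le h_l\le\omega^{3/10},\quad \omega^3\le\mu_l\le\omega,\quad K\omega\le h_l . \tag{3.3}$$
In particular $\eta_l\le h_l$ and $s_l,\lambda_l,b_l\le1$. For $l<i$ in $I$,
$$\gamma_{M_i}\le\tfrac2Q\gamma_{M_l},\qquad h_i\le\tfrac16h_l,\qquad\mu_i\le\tfrac12\mu_l,\qquad N_i\ge QN_l . \tag{3.4}$$
The first inequality holds because $l$ is good. The others follow from the definitions within a level, and from (3.3) between levels. Next,
$$V_l:=2\eta_l+\sum_{i\in I,\ i>l}(2\eta_i+v_i)\le\frac{\omega}{16N_l}+\frac{5\kappa^2\omega}{(Q-1)N_l}+4\omega^{10}\le\frac{\omega}{12N_l}. \tag{3.5}$$
Here the second term accounts for the rest of the level of $l$, and the third for all later levels.

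Finally, define $\delta_j>0$ and $L_j$ by
$$\delta_j^2=2^{15}\kappa Q\Big(\omega_j^{1/2}+K_j^{-2}\sum_{l\in I_j}g_l\Big),\qquad L_j=\frac{\delta_j^2}{\omega_j}.$$
The terms $K_j^{-2}\sum g_l$ of one round add up to at most $5\kappa K^{-1/2}$. In case (b), each round is a single level. Thus, for large $K_0$,
$$\sum_j\delta_j^2\le1,\qquad\text{and in case (b) also}\quad\sum_j\delta_j<\infty. \tag{3.6}$$
In particular, $\kappa\le\omega_j^{-1/2}\le L_j\le1/\omega_j$.

**Step 2. The mapping $S$.**

Let $X=[-1,1]\times[0,\infty)^2$, with coordinates $(t,h,z)$, and write $w=(h,z)$. For $l\in I$ define
$$\begin{aligned}
A_l(t,h,z)&=\big((1-\lambda_l\chi^2)t,\ h-\eta_l\chi,\ z\big), &\chi&=\big[h/h_l-1\big]_0^1,\\
B_l(t,h,z)&=\big([t+\varepsilon b_l\sigma]_{-1}^1,\ h-s_l\sigma,\ z+\sigma\big), &\sigma&=\Big[\frac{s_l(h-3h_l)-z}{1+s_l^2}\Big]_0^{\mu_l},\\
D_l(t,h,z)&=\big(t,\ h-[h-4h_l]_0^{v_l},\ z\big).
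\end{aligned}$$
Thus $B_l$ moves $w$ perpendicularly toward the half-plane $z\ge s_l(h-3h_l)$, by a capped amount. These mappings have the following properties.

(P1) Each maps $X$ into $X$, does not increase $h$ and does not decrease $z$. Its action on $w$ is independent of $t$, is nonexpansive, and fixes $0$.

(P2) $A_l,B_l,D_l$ are the identity when $h$ is at most $h_l,3h_l,4h_l$, respectively. None takes $h$ from above its threshold to below it. They lower $h$ by at most $\eta_l,\eta_l,v_l$, respectively.

Let $S_q$ apply the triples $D_lB_lA_l$, for $l\in I$ with $l\le q$, in increasing order of $l$. The displacements are summable by (3.4) and (3.5). So $S_q$ converges uniformly to a mapping $S:X\to X$, which also has property (P1).

Neither $D_l$ nor any mapping with index less than $l$ changes $\min\{h,4h_l\}$. Therefore, at every stage of $n$ applications of $S$ or $S_q$ to a point with $h=h^0$,
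$$h\ge\min\{h^0,4h_l\}-nV_l . \tag{3.7}$$

**Step 3. $S$ satisfies (3.1) on $X$.**

It suffices to prove (3.1) for each $S_q$. Let the initial point move along a segment of $X$ at unit speed. The finitely many quantities arising in the computation of $S_q^n$ are Lipschitz functions of the parameter. Fix an interior parameter value at which all of them are differentiable, and denote derivatives by dots. At each stage put $e=1-\|\dot w\|^2$. By (P1), $e$ lies in $[0,1]$, and its increment $\Delta e$ at each stage is nonnegative.

Call an application of $B_l$ *critical* if $0<\sigma<\mu_l$. We claim that
$$\dot t^{\,2}\le\theta e \tag{3.8}$$
at every stage, where $\theta$ starts at $1$ and changes only as follows:

- $A_l$ replaces $\theta$ by $(1-\lambda)\theta+\lambda/2$, where $\lambda=\lambda_l\chi^2$;
- a critical application of $B_l$ replaces $\theta$ by $\theta+b_l^2$.

Initially (3.8) is an equality. Consider $A_l$. If $\dot\chi\ne0$, then $0<\chi<1$, $\dot h=h_l\dot\chi$, and $\dot h$ is multiplied by $1-\eta_l/h_l$. So in all cases $\Delta e\ge\eta_lh_l\dot\chi^2=8\lambda_l\dot\chi^2$. The new value of $|\dot t|$ is at most
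$$(1-\lambda)\sqrt{\theta e}+2\lambda_l\chi|\dot\chi|\le(1-\lambda)\sqrt{\theta e}+\sqrt{\lambda\,\Delta e/2}.$$
At a critical application of $B_l$, the vector $\dot w$ is projected orthogonally, and $\Delta e=(1+s_l^2)\dot\sigma^2$. The new value of $|\dot t|$ is then at most $\sqrt{\theta e}+b_l\sqrt{\Delta e}$. In both cases (3.8) is preserved, by the Cauchy–Schwarz inequality. At a noncritical application $\dot\sigma=0$, and $D_l$ does not change $t$. This proves the claim.

After a critical application of $B_l$ we have $z=s_l(h-3h_l)$. By (P1), $B_l$ acts as the identity from then on. So each $l$ is critical at most once. Since $A_l$ multiplies $\theta-\frac12$ by $1-\lambda$, the final value of $\theta$ satisfies
$$\theta\le\tfrac12+\tfrac12\Pi+\sum_{l\text{ critical}}b_l^2,$$
where $\Pi\le1$ is the product of all the factors $1-\lambda$.

If no index is critical, then $\theta\le1$. Otherwise let $l$ be the least critical index. By (3.4), the last sum is at most $\gamma_{M_l}$. If $n\le M_l$, monotonicity gives $\theta\le1+\gamma_n$.

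Suppose that $n>M_l$. The initial value of $h$ exceeds $3h_l$, and $M_lV_l\le K\omega\le h_l$. By (3.7), $\chi=1$ in each of the first $M_l$ applications of $A_l$. Hence
$$\Pi\le\exp(-4\gamma_{M_l})\le1-2\gamma_{M_l},$$
and $\theta\le1$.

In all cases the final squared speed is at most $\theta e+1-e\le1+\gamma_n$. Integration along the segment proves (3.1).

**Step 4. An auxiliary recursion.**

Define
$$W(\tau)=\sum_j\omega_j(1-\tau/L_j)^+\qquad(\tau\ge0).$$
This function is positive, continuous, convex and strictly decreasing to zero, and $2\int_0^\infty W=\sum\delta_j^2\le1$.

Put $\xi_1=(0,0,0)$ and $\tau_0=0$. Given $\xi_n=(t_n,\hat p_n,z_n)\in X$, the equations
$$p_n=\hat p_n+r_nW(\tau_n),\qquad\tau_n=\tau_{n-1}+r_np_n \tag{3.9}$$
have a unique solution with $p_n>0$. Set
$$\zeta_n=(t_n,p_n,0),\qquad \xi_{n+1}=\alpha_n\zeta_n+(1-\alpha_n)S^n\zeta_n .$$
In Step 7 this recursion will be identified with (1.2).

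Let $E_n=p_n^2-\|w(S^n\zeta_n)\|^2\ge0$. Then
$$\hat p_{n+1}^2+z_{n+1}^2\le p_n^2-(1-\alpha_n)E_n,\qquad p_n^2-\hat p_n^2\le2r_np_nW(\tau_n)\le2\int_{\tau_{n-1}}^{\tau_n}W .$$
Summing gives
$$p_n\le1,\qquad \hat p_{n+1}^2+z_{n+1}^2\le p_n^2,\qquad\sum_n(1-\alpha_n)E_n\le1. \tag{3.10}$$
Since $\tau_n-\tau_{n-1}\ge W(\tau_n)$, we have $\tau_n\to\infty$. Moreover,
$$W(\tau_n)\le3\omega_j\qquad\text{for }n\ge\omega_j^{-1/2}. \tag{3.11}$$
Indeed, the terms of $W$ with index at least $j$ contribute at most $2\omega_j$. For $i<j$, put $f_n=(1-\tau_n/L_i)^+$. If $f_n>0$, then $f_{n-1}-f_n\ge W(\tau_n)/L_i\ge\omega_i^2f_n$. As $\omega_i^2\ge\omega_j^{1/5}$, for $n\ge\omega_j^{-1/2}$ we obtain
$$f_n\le(1+\omega_i^2)^{-n}\le\exp(-\tfrac12\omega_j^{-3/10})\le\omega_j .$$
Since $\sum\omega_i\le1$, (3.11) follows.

**Step 5. We have $p_n\to0$, and $4h_l\le p_n\le6h_l$ for $l\in I$ and $2N_l\le n\le3N_l$.**

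The definition of $D_l$ and (3.11) give, for $n\ge\omega^{-1/2}$,
$$p_{n+1}\le p_n-\kappa^{-1}\min\{(p_n-4h_l)^+,\,nv_l\}+3\kappa\omega .$$
If $p_n\le5h_l$, this yields $p_{n+1}\le6h_l$. Suppose that $p_n>5h_l$. If $l$ is first in its level, then $p_n-p_{n+1}\ge\omega^{1/2}/(2\kappa)$. If $l$ is not first and $n\ge QN_{l^-}$, then $p_n-p_{n+1}\ge\omega$.

Put $m_l=4\kappa\omega^{-1/2}$ in the first case and $m_l=2QN_{l^-}$ in the second. Using $p_n\le1$ and (3.3), we conclude that
$$p_n\le6h_l\quad\text{for all }n\ge m_l,\qquad\text{where } m_l\le2N_l . \tag{3.12}$$
In particular $p_n\to0$.

For the lower bound, let $l\in I_j$ and $n\le3N_l$. For $m\le4\kappa\omega^{-1/2}$ we use $p_m\le1$. For every other $m\le n$, (3.12) gives $p_m\le6h_i$, where $i$ is the first index of $I_j$ with $m\le2QN_i$. By (3.2),
$$\tau_n\le\kappa\Big(4\kappa\omega^{-1/2}+12Q\sum_{i\in I_j}h_iN_i\Big)\le\frac{L_j}2 .$$
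Thus $W(\tau_n)\ge\omega/2$ for all $n\le3N_l$. For these $n$ we also have $nV_l\le\omega/4$. So (3.7) and (3.9) give
$$p_{n+1}\ge\min\{p_n,4h_l\}+\omega/4\qquad(n+1\le3N_l).$$
Since $N_l\ge\omega^{-5/4}$, it follows that $p_n\ge4h_l$ for $2N_l\le n\le3N_l$.

**Step 6. Each of the inequalities $t_n>\frac12$ and $t_n<-\frac12$ holds infinitely often.**

Let $l\in I$ and $2N_l\le n\le3N_l$, and follow the computation of $S^n\zeta_n$. By Step 5, (3.4) and (P2), all mappings with index less than $l$ act as the identity. Hence, at every stage,
$$h\ge4h_l-\omega/4\ge\tfrac72h_l,\qquad z\le n\sum_{i\in I,\ i\ge l}\mu_i\le6N_l\mu_l .$$
By (3.2), $s_l(h-3h_l)-z\ge2N_l\mu_l\ge(1+s_l^2)\mu_l$. So $\sigma=\mu_l$ in all $n$ applications of $B_l$.

The intervals $[2N_l,3N_l]$ are disjoint. Put $d_n=nb_l\mu_l$ on each of them, and $d_n=0$ elsewhere. By (3.2),
$$d_n\le\tfrac12,\qquad\sum_{2N_l\le n\le3N_l}d_n\ge g_lK^{-3/2}. \tag{3.13}$$

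Consider a round with $\varepsilon=1$. Let $l'$ and $l''$ be its first and last indices, and let $\omega$ belong to the level of $l''$. For $2N_{l'}\le n\le3N_{l''}$, the coordinate $t$ changes as follows during the computation of $S^n\zeta_n$.

- The mappings of earlier rounds act as the identity, by (3.12).
- The $B_i$ of this round do not decrease $t$. Before truncation, their increments total at least $d_n$.
- The $B_i$ of later rounds change $t$ by at most $2n\omega^{10}$ in total, by (3.3) and (3.4).
- An application of $A_i$ changes $t$ by at most $\lambda_i\chi^2\le h_i\eta_i\chi$. This is at most the decrease that it causes in $\|w\|^2$. So all the $A_i$ together change $t$ by at most $E_n$.

Consequently,
$$t_{n+1}\ge t_n+(1-\alpha_n)\big(\min\{1-t_n,d_n\}-E_n-2n\omega^{10}\big).$$
Suppose that $t_n\le\frac12$ throughout this range. The round has mass at least $4\kappa K^{3/2}$. By (3.3), (3.10) and (3.13), the total increase of $t_n$ over the range is then at least $4-1-18\omega^7>2$. This is impossible in $[-1,1]$. Hence $t_n>\frac12$ for some $n$ in the range. By symmetry, each round with $\varepsilon=-1$ gives an $n$ with $t_n<-\frac12$.

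**Step 7. The bifunction.**

Write $\Delta_n=\tau_n-\tau_{n-1}=r_np_n\le\kappa$. We construct a compact convex set $Y\ni0$, a continuous convex function $\Omega$ on $Y$ with $\Omega(0)=0$, and points $y_n\in Y$ $(n\ge0)$ tending to $0$, such that $\Omega(y_n)=W(\tau_n)$ and
$$\Delta_n\big(\Omega(y)-\Omega(y_n)\big)+\langle y-y_n,y_n-y_{n-1}\rangle\ge0\qquad(y\in Y,\ n\ge1). \tag{3.14}$$
This is a discrete form of the construction of gradient flows with prescribed energy decay by Siegel and Wojtowytsch [12], who identified the corresponding difference between finite and infinite dimensions.

In case (a), let
$$Y=\prod_j[0,\delta_j]\subset\ell^2,\qquad c=(\omega_j/\delta_j)_j,\qquad\Omega(y)=\langle c,y\rangle,\qquad y_n=\big(\delta_j(1-\tau_n/L_j)^+\big)_j .$$
The set $Y$ is compact by (3.6), and $c\in\ell^2$ because $\omega_j^2/\delta_j^2\le\omega_j$. The point $y_n$ is the metric projection of $y_{n-1}-\Delta_nc$ onto $Y$. This gives (3.14).

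In case (b), put $c_n=\big((W(\tau_{n-1})-W(\tau_n))/\Delta_n\big)^{1/2}$. These numbers are positive and nonincreasing, since $W$ is strictly decreasing and convex. The $j$th term of $W$ changes only during steps with $\tau_{n-1}<L_j$. By subadditivity of the square root and the Cauchy–Schwarz inequality,
$$\sum_nc_n\Delta_n\le\sum_j\sqrt{\omega_j(L_j+\kappa)}\le\sqrt2\sum_j\delta_j<\infty .$$
Let $y_n=\sum_{m>n}c_m\Delta_m$ and $Y=[0,y_0]\subset\mathbb R$. Define $\Omega(0)=0$ and $\Omega(y_n)=W(\tau_n)$, and interpolate linearly. The slope on $[y_n,y_{n-1}]$ is $c_n$. So $\Omega$ is continuous and convex, and (3.14) holds.

In both cases put
$$C=\{(t,h,z,y)\in X\times Y:h^2+z^2\le1\},$$
and regard $C$ as a subset of $H$ through a linear isometry. Extend $S$ by the identity in $y$. Then $S(C)\subset C$ and (3.1) holds. For $x=(t,h,z,y)$ and $x'=(t',h',z',y')$ in $C$, define
$$F(x,x')=h\,\Omega(y')-h'\,\Omega(y)+z'-z .$$
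This bifunction is continuous and satisfies $(A_1)$–$(A_4)$. In case (a) it has the asserted form, with $Ax=(0,-\langle c,y\rangle,0,hc)$ and $b=(0,0,1,0)$.

Let $x_n=(\xi_n,y_{n-1})$ and $u_n=(\zeta_n,y_n)$. These points lie in $C$ by (3.10). By (3.9),
$$r_nF(u_n,x')+\langle x'-u_n,u_n-x_n\rangle=(r_n-z_n)z'+\Delta_n\big(\Omega(y')-\Omega(y_n)\big)+\langle y'-y_n,y_n-y_{n-1}\rangle .$$
The right side is nonnegative by (3.14) and $z_n\le1\le r_n$. Hence $\{x_n\}$ and $\{u_n\}$ are the sequences generated by (1.2).

Finally, $Z$ contains every point $(t,0,0,0)$ with $|t|\le1$. Since $p_n\to0$ and $y_n\to0$, (3.10) gives $d(x_n,Z)\to0$. By Step 6, the first coordinate of $x_n$ does not converge. □

**Remark 3.2.** Since $C$ is compact, $S$ is semicompact. Thus the example shows at once that (1.4) cannot be dropped from any of Theorems 3.1, 4.1 and 4.2 of [15]. Taking $\gamma_n=1/n$ shows that the bound $(1-\alpha_n)\gamma_n\le1/n$ cannot replace it, even in $\mathbb R^4$ with $\alpha_n\equiv\frac12$ and $r_n\equiv1$.

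## 4. Strong convergence results

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a finite-dimensional Hilbert space. Let $F$ satisfy $(A_1)$–$(A_4)$, let $S:C\to C$ be asymptotically $k$-strict pseudo-contractive with sequence $\{\gamma_n\}$, and let $Z\ne\emptyset$. Assume (1.3), (1.5), and $r_n=O(n^s)$ for some positive integer $s$. Then the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.2) converge to a point of $Z$.*

*Proof.* After a translation, $0\in Z$. For $x\in C$ put
$$\rho(x)=\|x-Sx\|+\|x-T_1x\| .$$
This function is continuous, and its zero set is $Z$. The symbol $\lesssim$ means inequality up to a constant depending only on the data of the theorem. The proof has four steps.

**Step 1. For all large $N$ there is $n\in[N,2N)$ with $\rho(u_n)\le N^{-1/3}$.**

Put $e_n=\|x_n-u_n\|+\|u_n-S^nu_n\|$. By Lemmas 2.1 and 2.2, there is $c>0$ such that
$$\|x_{n+1}\|^2\le(1+\gamma_n)\|x_n\|^2-ce_n^2 . \tag{4.1}$$
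Condition (1.5) gives $\sum_{m\le n}\gamma_m=O(\log\log n)$. Hence
$$\|u_n\|\le\|x_n\|\le n^{o(1)}. \tag{4.2}$$
Summing (4.1), we get $\sum_{n=N}^{2N}e_n^2\le N^{o(1)}$. So $e_n+e_{n+1}\le N^{-1/2+o(1)}$ for some $n\in[N,2N)$.

We have $\|u_{n+1}-u_n\|\le e_n+e_{n+1}$. The triangle inequality along the points
$$u_n,\quad u_{n+1},\quad S^{n+1}u_{n+1},\quad S^{n+1}u_n,\quad Su_n,$$
together with Lemma 2.2, gives $\|u_n-Su_n\|\lesssim e_n+e_{n+1}$. Also $\|u_n-T_{r_n}u_n\|\le\|x_n-u_n\|$, so $\|u_n-T_1u_n\|\lesssim e_n$ by (2.1). This proves the assertion.

**Step 2. Let $R\ge1$ and $0<\epsilon\le1/16$. If $z$ is a convex combination of points $a_j\in C$ with $\|a_j\|\le R$ and $\rho(a_j)\le\epsilon$, then $\rho(z)\lesssim R\epsilon^{1/4}$.**

This is a quantitative form of the approximate convexity of sets of approximate fixed points; compare Bruck [2]. Write $z=\sum\lambda_ja_j$. Suppose that $U$ has Lipschitz constant $\sqrt{1+\gamma}$ and $\|Ua_j-a_j\|\le\delta$ for all $j$, where $\gamma,\delta\lesssim1$. Then
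$$\|Uz-z\|^2=\sum_j\lambda_j\big(\|Uz-a_j\|^2-\|z-a_j\|^2\big)\lesssim R^2(\gamma+\delta). \tag{4.3}$$

Let $N=\lceil\epsilon^{-1/2}\rceil$. By (1.5), there is $m\in[N,2N)$ with $\gamma_m+\gamma_{m+1}\lesssim\epsilon^{1/2}$. Lemma 2.2 gives $\|x-S^nx\|\lesssim n\rho(x)$ for all $x\in C$ and all $n$. Thus (4.3) applies to $G_m$, $G_{m+1}$ and $T_1$, with $\gamma+\delta\lesssim\epsilon^{1/2}$. The assertion follows, since
$$\|z-Sz\|\lesssim\|z-S^{m+1}z\|+\|z-S^mz\|.$$

**Step 3. The movement of the iterates is controlled by the convex hull of later iterates.**

Put $q=64(s+2)$ and $N_i=2^{q^i}$. For $i\ge i_0$, with $i_0$ large, choose $n_i\in[N_i,2N_i)$ by Step 1. Define
$$y_i=u_{n_i},\qquad R_i=\max\{1,\|y_{i_0}\|,\dots,\|y_i\|\},\qquad\tilde y_i=y_i/R_i,$$
$$\mathcal K_i=\overline{\operatorname{conv}}\{\tilde y_j:j\ge i\},\qquad \Delta_i=\max_{n_i\le n\le n_{i+1}}\|u_n-y_i\|.$$
We claim that
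$$\Delta_i/R_i\lesssim d(\tilde y_i,\mathcal K_{i+2})+1/N_{i+1}. \tag{4.4}$$

By Step 2, $\rho\lesssim R_jN_j^{-1/12}$ on the segment $[0,y_j]$. In view of (4.2), $\rho\le N_j^{-1/16}$ there if $i_0$ is large. For $j\ge i+2$, the point $R_i\tilde y_j$ lies on this segment and has norm at most $R_i$. A second application of Step 2 shows that every $z\in R_i\mathcal K_{i+2}\subset C$ satisfies
$$\rho(z)\lesssim R_iN_{i+2}^{-1/64}=R_iN_{i+1}^{-s-2}.$$

We have $u_{n+1}=\Phi_nu_n$, where $\Phi_n=T_{r_{n+1}}G_n$. By (2.1) and Lemma 2.2,
$$\|\Phi_nz-z\|\lesssim n^s\rho(z),\qquad \|u_{n+1}-z\|\le(1+\gamma_n)\|u_n-z\|+\|\Phi_nz-z\| .$$
Since $n_{i+1}\le n_i^{q+1}$, condition (1.5) bounds $\prod_{n_i\le n\le n_{i+1}}(1+\gamma_n)$ independently of $i$. Therefore
$$\|u_n-z\|\lesssim\|y_i-z\|+R_i/N_{i+1}\qquad(n_i\le n\le n_{i+1}).$$
The triangle inequality and minimization over $z$ give (4.4).

**Step 4. The sequences converge.**

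Since $R_{i+1}-R_i\le\Delta_i$, we have $\|\tilde y_{i+1}-\tilde y_i\|\le2\Delta_i/R_i$. The points $\tilde y_i$ lie in the unit ball. By (4.4) and Lemma 2.3,
$$\sum_i\|\tilde y_{i+1}-\tilde y_i\|<\infty .$$
Now $d(\tilde y_i,\mathcal K_{i+2})\le\|\tilde y_i-\tilde y_{i+2}\|$, so (4.4) gives $\sum\Delta_i/R_i<\infty$. As $R_{i+1}\le R_i(1+\Delta_i/R_i)$, the sequence $\{R_i\}$ is bounded. Hence $\sum\Delta_i<\infty$, and $u_n$ converges to some $p\in C$.

We have $\rho(p)=\lim\rho(y_i)=0$, so $p\in Z$. Finally, $\|x_{n+1}-p\|\le(1+\gamma_n)\|u_n-p\|\to0$. □

Theorems 3.1 and 4.1, together with the weak convergence theorem of [15] recalled in Section 1, give the exact conditions.

**Corollary 4.2.** *Fix $H$ with $\dim H\ge4$, a number $k\in[0,1)$, a nonincreasing sequence $\gamma_n\to0$, and parameters satisfying (1.3) with $\sup r_n<\infty$. The following are equivalent:*

(i) *For every nonempty closed convex $C\subset H$, every $F$ satisfying $(A_1)$–$(A_4)$, every $S:C\to C$ satisfying (1.1) with $Z\ne\emptyset$, and every $x_1\in H$, the sequence $\{x_n\}$ generated by (1.2) converges weakly to a point of $Z$.*

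(ii) *Either $\dim H=\infty$ and $\sum_n\gamma_n<\infty$, or $\dim H<\infty$ and $\sup_N\sum_{n=N}^{N^2}\gamma_n<\infty$.*

*The equivalence remains true if (i) is restricted to compact sets $C$.*

Since $\sum_{n=N}^{N^2}1/(n\log n)\to\log2$, we obtain the following special case.

**Corollary 4.3.** *Assume the setting of Corollary 4.2. If $\gamma_n=1/(n\log n)$ for large $n$, then (i) holds exactly when $H$ is finite-dimensional. If $\gamma_n\,n\log n\to\infty$, however slowly, then (i) fails already in $\mathbb R^4$.*

**Remark 4.4.** We have not determined whether (1.5) is necessary in dimensions at most three. Theorem 4.1 makes no assertion about resolvent parameters that are not polynomially bounded.

## References

[1] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[2] R. E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math. **38** (1981), 304–314.

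[3] L.-C. Ceng, S. Al-Homidan, Q. H. Ansari, and J.-C. Yao, *An iterative scheme for equilibrium problems and fixed point problems of strict pseudo-contraction mappings*, J. Comput. Appl. Math. **223** (2009), 967–974.

[4] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[5] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal. **25** (2015), 1211–1239.

[6] A. Daniilidis, R. Deville, and E. Durand-Cartagena, *Metric and geometric relaxations of self-contracted curves*, J. Optim. Theory Appl. **182** (2019), 81–109.

[7] H. Fukhar-ud-din and W. Takahashi, *On the strong convergence of modified Ishikawa iterates with errors for asymptotically nonexpansive mappings*, RIMS Kôkyûroku **1452** (2005).

[8] K. Goebel and W. A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc. **35** (1972), 171–174.

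[9] T.-H. Kim and H.-K. Xu, *Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions*, Nonlinear Anal. **68** (2008), 2828–2836.

[10] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata **38** (1991), 211–227.

[11] J. Schu, *Weak and strong convergence to fixed points of asymptotically nonexpansive mappings*, Bull. Austral. Math. Soc. **43** (1991), 153–159.

[12] J. W. Siegel and S. Wojtowytsch, *A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces*, arXiv:2310.17610 (2023).

[13] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, J. London Math. Soc. **96** (2017), 455–481.

[14] K.-K. Tan and H.-K. Xu, *Fixed point iteration processes for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc. **122** (1994), 733–739.

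[15] Z. Wang and Y. Su, *An iterative scheme for equilibrium problems and fixed point problems of asymptotically k-strict pseudo-contractive mappings*, Commun. Korean Math. Soc. **25** (2010), 69–82.
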